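\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\title{\LARGE \bf The Price of Enforcing Convex State Constraints by Governing an Input-Constrained MPC in Set-Point Changes from Rest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newenvironment{proof}{\textbf{Proof:}}{\hfill$\blacksquare$}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much performance is lost when convex state constraints are removed from a linear quadratic Model Predictive Controller (MPC) and enforced by a governor instead. We consider a nominal linear system that starts at rest and moves to a steady state at distance $d$, with both steady states at least $\rho$ inside the state constraints. Distances are measured in the norm of the stage cost. The input constrained MPC accepts a reference that varies along its horizon. It shares this horizon, and a sufficiently large terminal weight, with the state constrained MPC used as a benchmark. The proposed governor uses one input constrained solve per time step, projections onto the state constraints, and moving averages. It enforces all constraints exactly, and its $\ell_2$ tracking error exceeds the square root of the benchmark cost by at most $3d^2/\rho$. After $k$ solves, it holds an admissible plan whose error is within a factor $1+4d^2/(k\rho^2)$ of that value. Neither bound depends on the plant, its order, the horizon or the input constraints. For small $\rho/d$, both are optimal up to absolute constants among deterministic governors that access the plant through the solver and state measurements.
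\end{abstract}

\section{Introduction}

Linear quadratic Model Predictive Control (MPC) with input constraints only (uMPC) is simpler to solve and to certify than MPC with state and input constraints (cMPC). Castroviejo-Fernandez, Leung and Kolmanovsky \cite{rgmpc} therefore proposed to keep the state constraints out of the optimizer and to assign them to a reference governor (RG) \cite{survey}. Their scheme, RGMPC, solves one uMPC problem per time step. They proved recursive feasibility and finite-time convergence of the reference, and they observed performance similar to that of cMPC in simulations that start at rest. This leaves a basic question open: with one uMPC solve per step, how close to cMPC can a governor be guaranteed to come?

Existing guarantees are of a different kind. The computation governor of \cite{vanleeuwen} ensures stability and feasibility under inexact optimization, and \cite{nonhoff} bounds the regret of an RG-based scheme with system-dependent constants. The closest results concern dual fast gradient methods for cMPC \cite{patrinos}, in which feasibility is recovered by constraint tightening \cite{rubagotti,giselsson}. The number of iterations they certify depends on quantities, such as the size of the optimal multipliers, that vary with the plant and the horizon. The reduction of soft constrained MPC to a box constrained program in \cite{wu} has a data-independent iteration count, but this count grows at least as the square root of the number of constraints.

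In this paper we answer the question for convex constraints and set-point changes from rest. Let $d$ be the size of the change, $\rho$ the constraint margin at the two steady states, $J_c$ the optimal cMPC cost and $J$ the closed-loop cost. Under a standard condition on the terminal weight, the proposed governor satisfies all constraints and achieves
\begin{equation*}
\sqrt{J}\le\sqrt{J_c}+\frac{3d^2}{\rho}
\end{equation*}
for every plant, horizon and convex input set (Theorem \ref{thm:main}). The same theorem shows that $\lceil 4d^2/(\delta\rho^2)\rceil$ uMPC solves give an exactly admissible plan of relative accuracy $\delta$, however long the transient is. To our knowledge, this is the first reduction of state constrained to input constrained MPC with such a count. Theorem \ref{thm:lower} shows that, for small $\rho/d$ and plants of unrestricted order, no deterministic governor that treats the solver as a black box improves either bound by more than an absolute constant. Finally, Theorem \ref{thm:peak} gives a sharp logarithmic bound on the overshoot of an ungoverned uMPC plan from rest.

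These guarantees require more than RGMPC does. The reference varies along the horizon, the horizon is that of the cMPC being replaced, and the governor projects onto the constraint set and averages the plans it receives. We count solves and make no claim about the cost of each one. Disturbances, nonconvex constraints and targets on the constraint boundary are not covered. The last two occur in the rendezvous example of \cite{rgmpc}.

Several ingredients are known. The reference update is Nesterov's excessive gap method \cite{nesterov}. Averaging delayed copies of a command is the basis of input shaping and of filter-based trajectory generation \cite{singer,biagiotti}. The lower bound uses the technique of adaptively chosen hidden vectors \cite{nemirovsky,woodworth}. The main new step is Lemma \ref{lem:round}, which removes the constraint violation of a plan at a relative cost that does not grow with its duration.

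The paper is organized as follows. Section \ref{sec:prelim} states the problem, Section \ref{sec:scheme} presents and analyzes the governor, and Section \ref{sec:lower} proves the lower bound. Section \ref{sec:comp} contains comparisons to RGMPC and to ungoverned uMPC.

\textbf{Notations:} $\mathbb S^n_{++}$ is the set of symmetric positive definite $n\times n$ matrices, and $\|x\|_W^2=x^\top Wx$. The Euclidean norm is $\|\cdot\|_2$. The projection onto a closed convex set $\mathcal S$, in the norm of the space containing it, is $\Pi_{\mathcal S}$. The moving average of length $L$ of a two-sided sequence $z$ is $(M_Lz)_t=\frac1L\sum_{j=0}^{L-1}z_{t-j}$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Class of systems}

We consider the system and constraints
\begin{subequations}
\begin{align}
&x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m,\label{eq:dyn}\\
&z_t=(x_t,u_t)\in\mathcal Z=\{(x,u)\in\mathcal Y\;|\;u\in\mathcal U\},\label{eq:cstr}
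\end{align}
\end{subequations}
where $\mathcal U\subseteq\mathbb R^m$ and $\mathcal Y\subseteq\mathbb R^{n+m}$ are closed and convex. The solver handles $\mathcal U$ and the governor handles $\mathcal Y$. Pure state constraints correspond to $\mathcal Y=\mathcal X\times\mathbb R^m$. A trajectory is \emph{admissible} if it satisfies \eqref{eq:cstr} at all times.

Coordinates are shifted so that the target steady state and input are zero. The stage cost and the cost of a trajectory are
\begin{equation*}
|z|^2=\|x\|_Q^2+\|u\|_R^2,\qquad J(z)=\sum_{t\ge0}|z_t|^2 .
\end{equation*}

\begin{ass}\label{ass:stab}
The pair $(A,B)$ is stabilizable, $Q\in\mathbb S^n_{++}$ and $R\in\mathbb S^m_{++}$.
\end{ass}

We denote by $P$ the stabilizing solution of the associated Riccati equation and by $u=-Kx$ the LQR law, whose cost from $x$ is $\|x\|_P^2$.

\subsection{Steady states and constraint margin}

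Let $\bar z=(\bar x,\bar u)\neq0$ satisfy $\bar x=A\bar x+B\bar u$, and let $d=|\bar z|$.

\begin{ass}\label{ass:margin}
The initial state is $x_0=\bar x$, and $0,\bar u\in\mathcal U$. For a known $\rho>0$, the set $\mathcal Y$ contains the closed $|\cdot|$-balls of radius $\rho$ centered at $0$ and at $\bar z$.
\end{ass}

By convexity, $\mathcal Y$ then contains the ball of radius $\rho$ around every point of the segment $[0,\bar z]$. Note that $\rho$ does not involve $\mathcal U$.

\subsection{Input constrained MPC}

Fix a horizon $N\ge1$ and a terminal weight $\beta\ge1$. Let $\mathcal H$ be the space of vectors $\zeta=(z_0,\dots,z_{N-1},x_N)$, with the inner product whose norm is
\begin{equation*}
\|\zeta\|^2=\sum_{t=0}^{N-1}|z_t|^2+\beta\|x_N\|_P^2 .
\end{equation*}
A \emph{plan} is an element of $\mathcal H$ that starts at $\bar x$, satisfies \eqref{eq:dyn} and has its inputs in $\mathcal U$. Plans form a closed convex set $\mathcal P$. Given a reference sequence $v\in\mathcal H$, the uMPC solver returns
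\begin{equation}\label{eq:umpc}
\Pi_{\mathcal P}(v)=\arg\min_{\zeta\in\mathcal P}\|\zeta-v\|^2 .
\end{equation}
Changing $v$ affects only the linear term of this program. With $\mathcal C=\mathcal Y^N\times\mathbb R^n$, the optimal cMPC cost is
\begin{equation*}
J_c=\min_{\zeta\in\mathcal P\cap\mathcal C}\|\zeta\|^2 .
\end{equation*}
This problem is feasible, since the system can remain at $\bar z$. As in \cite{limon}, the terminal weight takes the place of a terminal constraint.

\begin{ass}\label{ass:term}
If $\beta\|x\|_P^2\le J_c$, then $(x,-Kx)\in\mathcal Z$.
\end{ass}

\begin{rmk}\label{rmk:term}
Suppose that $0\in\operatorname{Int}\mathcal U$. Then there is $c>0$ such that $(x,-Kx)\in\mathcal Z$ whenever $\|x\|_P^2\le c$. If an admissible trajectory reaches the origin in $N$ steps at cost $J_N$, then $J_c\le J_N$ for every $\beta$, and Assumption \ref{ass:term} holds for $\beta\ge J_N/c$.

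Likewise, suppose that the infimum $J_\infty$ of $J$ over all admissible trajectories is finite. Given $\eta>0$, take $\beta\ge(J_\infty+\eta)/c$. A trajectory of finite cost tends to zero, so $J_c\le J_\infty+\eta$ for all large $N$, and Assumption \ref{ass:term} holds. The benchmark can thus be made arbitrarily close to the best cost achievable by any controller.
\end{rmk}

The \emph{extension} of a plan is the two-sided trajectory that equals $\bar z$ for $t<0$, follows the plan for $0\le t<N$, and follows the LQR law from $x_N$ afterwards.

\section{Proposed governor}\label{sec:scheme}

The governor first shifts the reference against the violations of earlier plans. Let $\phi(\zeta)=\zeta-\Pi_{\mathcal C}(\zeta)$, which is computed by $N$ independent projections onto $\mathcal Y$. Let $\tau_k=2/(k+2)$ and $\kappa_k=k(k+1)/4$. Starting from $\mu_0=\zeta_0=0$, set
\begin{subequations}\label{eq:iter}
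\begin{align}
\lambda_k&=(1-\tau_k)\mu_k+\tau_k\kappa_k\,\phi(\zeta_k),\\
\eta_k&=\Pi_{\mathcal P}(-\lambda_k),\\
\mu_{k+1}&=\phi(\eta_k+\lambda_k),\\
\zeta_{k+1}&=(1-\tau_k)\zeta_k+\tau_k\eta_k .
\end{align}
\end{subequations}
Each iteration is one uMPC solve, with reference $-\lambda_k$. Since $\tau_0=1$, we have $\zeta_k\in\mathcal P$ for $k\ge1$. Define
\begin{equation*}
E_k=\|\phi(\zeta_k)\|^2,\qquad F_k=\|\zeta_k\|^2+\frac{k^2}{4}E_k .
\end{equation*}

The remaining violation is removed by averaging over time. Let $z$ be the extension of $\zeta_k$. If $E_k=0$, set $\hat z^k=z$. Otherwise set
\begin{subequations}\label{eq:round}
\begin{gather}
\hat z^k=(1-\theta)M_Lz+\theta M_{L'}z,\\
L=\Big\lceil\frac{8F_k}{k\rho^2}\Big\rceil,\qquad
L'=\Big\lceil\frac{4F_k}{\rho^2}\Big\rceil,\qquad
\theta=\frac{2\sqrt{E_k/L}}{\rho+2\sqrt{E_k/L}} .
\end{gather}
\end{subequations}
Algorithm \ref{algo} holds the system at rest until the plan is accurate enough.

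\begin{algorithm}
\caption{Input generation at time instant $t$.}\label{algo}
\begin{algorithmic}[1]
\Require $\mu_t$, $\zeta_t$ and $\rho$.
\State set $k=t+1$ and compute $\mu_k$, $\zeta_k$ from \eqref{eq:iter}
\If{$E_k=0$ or $k\rho\ge2\sqrt{F_k}$}
\State apply the input of $\hat z^k_j$ at time $t+j$ for all $j\ge0$, with no further solves
\Else
\State apply $u_t=\bar u$
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{rmk}
The average $M_Lz$ turns a violation of small energy into one that is small at every instant. The average $M_{L'}z$ stays near the segment of steady states, where there is room to absorb what is left. If the first uMPC plan satisfies the constraints, it is applied at once and without modification.
\end{rmk}

We establish two preliminary results. The first is the excessive gap estimate of \cite{nesterov}, which we prove in the form needed here.

\begin{lem}\label{lem:gap}
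Under Assumptions \ref{ass:stab} and \ref{ass:margin}, $F_k\le J_c$ for all $k\ge1$.
\end{lem}
\begin{proof}
We show by induction that, for $k\ge1$,
\begin{equation}\label{eq:gap}
\|\zeta_k\|^2+\kappa_kE_k\le\|\zeta\|^2+2\langle\mu_k,\zeta-b\rangle\qquad\forall\,\zeta\in\mathcal P,\ b\in\mathcal C .
\end{equation}
Taking $\zeta=b$ equal to the cMPC solution then gives the claim.

Fix $k\ge0$ and drop the index from $\tau_k$, $\lambda_k$ and $\eta_k$. Let $b^+=\Pi_{\mathcal C}(\eta+\lambda)$ and $\Delta=\eta-b^+$, so that $\mu_{k+1}=\lambda+\Delta$. The optimality conditions of the two projections give
\begin{equation*}
\langle\mu_{k+1},b-b^+\rangle\le0,\qquad
\|\zeta\|^2+2\langle\lambda,\zeta\rangle\ge\|\eta\|^2+2\langle\lambda,\eta\rangle+\|\zeta-\eta\|^2 .
\end{equation*}
Hence
\begin{align*}
\|\zeta\|^2+2\langle\mu_{k+1},\zeta-b\rangle
&\ge\|\eta\|^2+2\langle\lambda,\Delta\rangle+\|\zeta-\eta\|^2+2\langle\Delta,\zeta-\eta\rangle+2\|\Delta\|^2\\
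&\ge\|\eta\|^2+2\langle\lambda,\Delta\rangle+\|\Delta\|^2 .
\end{align*}
Substitute the definition of $\lambda$, and use \eqref{eq:gap} at the pair $(\eta,b^+)$ with weight $1-\tau$. For $k=0$ this weight is zero, so no induction hypothesis is needed. The last expression is then at least
\begin{equation*}
(1-\tau)\|\zeta_k\|^2+\tau\|\eta\|^2+(1-\tau)\kappa_kE_k+2\tau\kappa_k\langle\phi(\zeta_k),\Delta\rangle+\|\Delta\|^2 .
\end{equation*}
Since $\kappa_k=(1-\tau)\kappa_{k+1}$ and $\tau^2\kappa_{k+1}\le1$, this is at least
\begin{equation*}
\|\zeta_{k+1}\|^2+\kappa_{k+1}\|(1-\tau)\phi(\zeta_k)+\tau\Delta\|^2 .
\end{equation*}
The vector in the last norm is the difference between $\zeta_{k+1}$ and the point $(1-\tau)\Pi_{\mathcal C}(\zeta_k)+\tau b^+$ of $\mathcal C$. Its squared norm is therefore at least $E_{k+1}$.
\end{proof}

Lemma \ref{lem:gap} bounds the violation at a given instant by $2\sqrt{J_c}/k$. A tightening argument based on this bound needs more solves as the transient gets longer. The next lemma removes this dependence, using the fact that a trajectory from rest can be delayed at a cost of $d^2$ per step.

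\begin{lem}\label{lem:round}
Under Assumptions \ref{ass:stab}--\ref{ass:term}, for every $k\ge1$ the sequence $\hat z^k$ is an admissible trajectory with initial state $\bar x$, and
\begin{equation*}
\sqrt{J(\hat z^k)}\le\Big(1+\frac{4d^2}{k\rho^2}\Big)\sqrt{F_k}.
\end{equation*}
\end{lem}
\begin{proof}
Write $V=\|\zeta_k\|^2$, $E=E_k$ and $F=F_k$, and let $z$ be the extension of $\zeta_k$. By Lemma \ref{lem:gap}, $\beta\|x_N\|_P^2\le J_c$. The LQR law does not increase $\|x\|_P$, so Assumption \ref{ass:term} gives $z_t\in\mathcal Z$ for $t\ge N$. Therefore all inputs of $z$ lie in $\mathcal U$, and
\begin{equation}\label{eq:ext}
J(z)\le V,\qquad\sum_{t\in\mathbb Z}\operatorname{dist}(z_t,\mathcal Y)^2=E .
\end{equation}
This settles the case $E=0$, so let $E>0$.

Every delayed copy of $z$ satisfies \eqref{eq:dyn}, has its inputs in $\mathcal U$, and has state $\bar x$ at time $0$. The sequence $\hat z^k$ is a convex combination of such copies and has the same three properties.

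We next check $\mathcal Y$ at an arbitrary time $t$. By convexity of the distance, the Cauchy--Schwarz inequality and \eqref{eq:ext},
\begin{equation*}
(M_Lz)_t=y+g,\qquad y\in\mathcal Y,\quad|g|\le\sqrt{E/L}.
\end{equation*}
Separating negative and nonnegative times in the other average gives
\begin{equation*}
(M_{L'}z)_t=\alpha\bar z+g',\qquad\alpha\in[0,1],\quad|g'|\le\sqrt{V/L'}\le\rho/2 .
\end{equation*}
Consequently,
\begin{equation*}
\hat z^k_t=(1-\theta)y+\theta\Big(\alpha\bar z+g'+\frac{1-\theta}{\theta}g\Big).
\end{equation*}
The choice of $\theta$ ensures $(1-\theta)|g|/\theta\le\rho/2$. The point in parentheses is thus within $\rho$ of $\alpha\bar z$ and belongs to $\mathcal Y$. Hence $\hat z^k_t\in\mathcal Y$.

It remains to bound the cost. By convexity, for any length $i$,
\begin{equation*}
J(M_iz)\le\frac1i\sum_{j=0}^{i-1}\big(J(z)+jd^2\big)\le V+\frac{(i-1)d^2}{2}.
\end{equation*}
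Let $\sigma=4d^2/(k\rho^2)$. Then $J(M_Lz)\le V+\sigma F$ and $J(M_{L'}z)\le V+2Fd^2/\rho^2$. Moreover, $\theta^2\le4E/(L\rho^2)\le kE/(2F)$. The triangle inequality gives
\begin{equation*}
\sqrt{J(\hat z^k)}\le\sqrt{V+\sigma F}+\theta\,\frac{d\sqrt{2F}}{\rho}
\le\sqrt{V+\sigma F}+\sqrt{\sigma}\sqrt{k^2E/4}.
\end{equation*}
By the Cauchy--Schwarz inequality, the square of the right side is at most $(1+\sigma)(V+\sigma F+k^2E/4)=(1+\sigma)^2F$.
\end{proof}

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:stab}--\ref{ass:term} hold.
\begin{enumerate}
\item[(a)] For every $k\ge1$, the trajectory $\hat z^k$ obtained from $k$ uMPC solves is admissible, and
\begin{equation*}
\sqrt{J(\hat z^k)}\le\Big(1+\frac{4d^2}{k\rho^2}\Big)\sqrt{J_c}.
\end{equation*}
\item[(b)] Under Algorithm \ref{algo}, which makes at most one solve per time step, the closed-loop trajectory is admissible and converges to the target. Its cost $J$, including the time spent at rest, satisfies
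\begin{equation*}
\sqrt J\le\sqrt{J_c}+\frac{3d^2}{\rho}.
\end{equation*}
\end{enumerate}
\end{thm}
\begin{proof}
Part (a) follows from Lemmas \ref{lem:gap} and \ref{lem:round}. For part (b), Lemma \ref{lem:gap} shows that the test in line 2 first succeeds at some $k$ with $k-1\le2\sqrt{J_c}/\rho$. The system stays at $\bar z\in\mathcal Z$ for $k-1$ steps and then follows $\hat z^k$, so it is admissible.

If $E_k=0$, then $J(\hat z^k)\le J_c$. Otherwise $\sqrt{F_k}\le k\rho/2$, and Lemma \ref{lem:round} gives $\sqrt{J(\hat z^k)}\le\sqrt{J_c}+2d^2/\rho$. In both cases,
\begin{equation*}
J\le\frac{2\sqrt{J_c}}{\rho}d^2+\Big(\sqrt{J_c}+\frac{2d^2}{\rho}\Big)^2\le\Big(\sqrt{J_c}+\frac{3d^2}{\rho}\Big)^2 .
\end{equation*}
Since $J$ is finite, $z_t\to0$.
\end{proof}

The ratio $J_c/d^2$ measures the length of the optimal transient in time steps. The relative loss in part (b) is small once this length is large compared with $(d/\rho)^2$. However, $\rho$ is small when $Q$ puts little weight on a tightly constrained state. Retuning the solver then gives a bound in which only the relative position of the steady states within the constraints appears.

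\begin{cor}
Let Assumptions \ref{ass:stab} and \ref{ass:margin} hold with $\mathcal Y=\mathcal X\times\mathbb R^m$ and $0\in\operatorname{Int}\mathcal U$. Let $W\in\mathbb S^n_{++}$ be such that $\mathcal X$ contains the unit $W$-balls around $0$ and $\bar x$, and $\|x\|_W\le\Lambda$ on $\mathcal X$. Suppose that an admissible trajectory reaches the origin in $N\ge\Lambda^2$ steps at cost $J_N$. Set $\delta=(\Lambda^2/N)^{1/3}$ and $\gamma=\delta d^2/\Lambda^2$. If Algorithm \ref{algo} is run with state weight $Q+\gamma W$ and sufficiently large $\beta$, then it enforces the constraints, and its cost in the original weights satisfies
\begin{equation*}
\sqrt J\le\sqrt{J_N+\delta Nd^2}+6\delta\sqrt{Nd^2}.
\end{equation*}
\end{cor}
\begin{proof}
In the new weights, the margin is at least $\sqrt\gamma$, the squared step is at most $(1+\delta)d^2$, and the cMPC cost is at most $J_N+\delta Nd^2$. Assumption \ref{ass:term} holds by Remark \ref{rmk:term}, and the new cost dominates the original one. Apply Theorem \ref{thm:main}(b), and use $d^2/\sqrt\gamma=\delta d\sqrt N$ and $\delta\le1$.
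\end{proof}

\section{A matching lower bound}\label{sec:lower}

A governor that knows $(A,B)$ and may compute freely can solve the cMPC problem by itself. A lower bound must therefore specify how the plant is accessed. We call a deterministic governor \emph{solver-based} if its information is limited to the following:
\begin{itemize}
\item the data $N,\beta,Q,R,\mathcal U,\mathcal Y,\bar z,\rho$, and the LQR data $P$ and $K(A-BK)^j$, $j\ge0$;
\item measurements of the state;
\item the plans returned by calls to \eqref{eq:umpc}, each with an initial state and a reference of its choice.
\end{itemize}
Its own computations are unrestricted, and it may apply any input. Algorithm \ref{algo} is solver-based.

\begin{thm}\label{thm:lower}
Let $0<\rho\le1/3$ and let $\ell\ge8/\rho^2$ be an integer. Consider a solver-based governor that chooses its first $\ell$ inputs using at most $\ell$ calls in total. There is a problem satisfying Assumptions \ref{ass:stab}--\ref{ass:term}, with margin $\rho$ and $2\le d^2\le4$, on which the governor either violates a constraint or incurs a cost $J$ with
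\begin{equation*}
\sqrt J\ \ge\ \sqrt{J_c}+\frac{d^2}{1300\,\rho}\ \ge\ \Big(1+\frac{d^2}{13000\,\ell\rho^2}\Big)\sqrt{J_c}.
\end{equation*}
\end{thm}

The hypothesis covers one call per time step. It also covers $\ell$ calls made in advance, with no charge for waiting. Both parts of Theorem \ref{thm:main} are therefore optimal up to constants.

\medskip\noindent
\begin{proof}
We construct a plant on which an early departure is harmless only if it is accompanied by an auxiliary input that $\ell$ calls cannot find. Set
\begin{equation*}
\epsilon=\sqrt2\rho<\tfrac12,\quad M=\ell+1,\quad a=\frac{1}{10\sqrt{\ell+2}},\quad D=20\ell(\ell+2),\quad N=2D .
\end{equation*}

\emph{Step 1: the plant.} Let $e_0,\dots,e_M$ be orthonormal vectors in $\mathbb R^h$. The vector $e_0$ is fixed, and the others are chosen in Step 3, as is the dimension $h$. Define a linear map $G:\mathbb R^h\to\mathbb R^h\times\mathbb R^h$ by
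\begin{equation*}
Ge_j=\tfrac12(e_j+e_{j+1},\,e_{j+1}-e_j)\quad(j<M),\qquad Ge_M=\tfrac1{\sqrt2}(e_M,-e_M),
\end{equation*}
and by $Gw=(w,0)$ when $w$ is orthogonal to all $e_j$. The vectors $Ge_j$ are orthonormal, and $G$ is an isometry.

The input is $u=(q,w)\in\mathbb R\times\mathbb R^h$. The state consists of the last $D$ inputs and the quantities
\begin{align*}
p_t&=q_{t-1}+\epsilon q_{t-D-1},\qquad
s_t=\epsilon\Big(q_{t-D-1}-\frac1D\sum_{j=1}^Dq_{t-j}\Big),\\
\xi_t&=(\xi^1_t,\xi^2_t)=Gw_{t-D+\ell-1}+a\,(q_{t-D-1}-q_{t-D+\ell-1})\,(0,e_0).
\end{align*}
This is a system of the form \eqref{eq:dyn} with $A$ nilpotent. Take $R=I$, with unit state weights on $p,s,\xi$ and weight $D^{-2}$ on the stored inputs. The initial steady state corresponds to $q=1$, $w=0$, so $d^2=1+(1+\epsilon)^2+1/D\in[2,4]$. The constraints are
\begin{equation*}
\mathcal U=\{-1/D\le q\le2,\ \|w\|_2\le1\},\qquad\mathcal Y=\{s+\|\xi^2\|_2\le\epsilon\}.
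\end{equation*}
Both steady states have $s=0$ and $\xi=0$, so Assumption \ref{ass:margin} holds with margin $\epsilon/\sqrt2=\rho$.

Since $G$ is an isometry and $\langle Gw,(0,e_0)\rangle=-\frac12\langle w,e_0\rangle$, the cost $J$, as a function of the initial state and the inputs, does not depend on $e_1,\dots,e_M$. Neither do the LQR data.

\emph{Step 2: an upper bound on $J_c$.} Let $\Phi(q)$ be the part of $J$ contributed by $q$, its stored values, $p$ and $s$. Write $\Phi_0$ for its value when $q_t=0$ for all $t\ge0$. For any inputs and $1\le t\le D$,
\begin{equation}\label{eq:ps}
p_t=\epsilon+q_{t-1},\qquad s_t=\frac\epsilon D\Big(t-\sum_{j=0}^{t-1}q_j\Big).
\end{equation}
When $q=0$, both vanish for $t>D$, and therefore $\Phi_0\le2\epsilon^2D+4$.

Let $w^\circ=a(2\sum_{j<M}e_j+\sqrt2e_M)$. The second component of $Gw^\circ$ is $-ae_0$, and $\|w^\circ\|_2^2=a^2(4\ell+6)\le1/25$. Apply $q=0$, with $w_t=w^\circ$ for $t<\ell$ and $w_t=0$ afterwards. Then $\xi^2_t=0$ and $s_t\le\epsilon$ for all $t$, and the state reaches the origin within $N$ steps. Each of the $\ell$ nonzero inputs adds at most $3\|w^\circ\|_2^2$ to the cost. Hence, for every $\beta$,
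\begin{equation}\label{eq:Jc}
J_c\le\Phi_0+\ell/8 .
\end{equation}
By Remark \ref{rmk:term}, we can fix $\beta$, independently of $e_1,\dots,e_M$, so that Assumption \ref{ass:term} holds.

\emph{Step 3: hiding $e_M$.} We choose the vectors so that the inputs $w_0,\dots,w_{\ell-1}$ of the governor are orthogonal to $e_M$. Adding dummy calls if necessary, number the calls $0,\dots,\ell-1$. By the vectors of a call we mean all blocks in $\mathbb R^h$ of its initial state and reference. Their number depends only on $D$ and $N$, so $h$ can be fixed in advance, large enough for the following choices.

When call $i$ is submitted, let $S_i$ be the span of $e_0,\dots,e_i$ and of the vectors of calls $0,\dots,i$. Choose a unit vector $e_{i+1}\perp S_i$. Once the first $\ell$ inputs are known, choose $e_M$ orthogonal to $S_{\ell-1}$, to $e_\ell$ and to $w_0,\dots,w_{\ell-1}$.

For this procedure to be consistent, nothing that the governor has seen may depend on a vector chosen later. The states measured before time $\ell$ do not involve $G$, since $\xi_t=0$ for $t\le D-\ell$. Consider call $i$. All $e_j$ with $j>i$ are orthogonal to $S_i$, so $G$ maps $S_i^\perp$ into $S_i^\perp\times S_i^\perp$. The subspace $GS_i^\perp$ is thus orthogonal to $(0,e_0)$ and to the $\xi$-blocks of the call. By isometry, it is also orthogonal to $GS_i$.

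It follows that the plant is an orthogonal direct sum of two subsystems, one of which has its input and stored inputs in $S_i^\perp$ and its $\xi$ in $GS_i^\perp$. The weights, and hence $P$, respect this decomposition. That subsystem has zero initial state and zero reference in the call. Setting its input to zero preserves $\mathcal U$ and minimizes its cost. The returned plan therefore solves the problem restricted to $w_t\in S_i$. On $S_i$, the map $G$ is determined by $e_0,\dots,e_{i+1}$, which proves consistency.

\emph{Step 4: the cost of the governor.} Suppose that its trajectory is admissible. Expanding $\Phi$ around $q=0$ with \eqref{eq:ps} gives
\begin{equation*}
\Phi(q)\ge\Phi_0+\sum_{j=0}^{D-1}c_jq_j+\sum_{j\ge0}q_j^2,\qquad
c_j=2\epsilon-\frac{2\epsilon^2}{D^2}\sum_{t=j+1}^Dt\in[\epsilon,2\epsilon].
\end{equation*}
Since $q_j+1/D\ge0$ and $2\epsilon\le1$, it follows that for every $0\le t\le D$,
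\begin{equation}\label{eq:low}
J\ge\Phi_0-1+\epsilon\sum_{j=0}^{t-1}q_j+\sum_{j\ge0}q_j^2 .
\end{equation}
If $q_i\ge1/2$ for all $i<\ell$, then \eqref{eq:low} with $t=0$ gives $J\ge\Phi_0-1+\ell/4$.

Otherwise, pick $i<\ell$ with $q_i<1/2$, and let $t=D-\ell+1+i\le D$. Since $w_i\perp e_M$, the second component of $Gw_i$ is orthogonal to $e_0+\dots+e_M$. Hence
\begin{equation*}
\|\xi^2_t\|_2\ge\frac{a(1-q_i)}{\sqrt{M+1}}\ge\frac1{20(\ell+2)}=\frac\ell D .
\end{equation*}
The constraint at time $t$ and \eqref{eq:ps} then give $\epsilon\sum_{j<t}q_j\ge\ell-\epsilon(D-t)\ge\ell/2$. By \eqref{eq:low}, $J\ge\Phi_0-1+\ell/2$.

In both cases, \eqref{eq:Jc} and $\ell\ge72$ yield $J\ge J_c+\ell/16$. Furthermore, $D\le21\ell^2$ and $\epsilon^2\ell\ge16$, so $J_c+\ell/16\le49\epsilon^2\ell^2$. Therefore
\begin{equation*}
\sqrt J-\sqrt{J_c}\ge\frac{\ell/16}{14\epsilon\ell}=\frac1{224\sqrt2\,\rho}\ge\frac{d^2}{1300\,\rho}.
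\end{equation*}
The second inequality of the theorem follows from $\sqrt{J_c}\le7\epsilon\ell\le10\rho\ell$.
\end{proof}

\begin{rmk}
The order of these plants grows with $\ell$. Theorem \ref{thm:lower} rules out better bounds that hold uniformly over plants, as those of Theorem \ref{thm:main} do. Faster convergence on a particular plant remains possible.
\end{rmk}

\section{Illustrative comparisons}\label{sec:comp}

\subsection{Comparison to the RGMPC scheme}

The scheme of \cite{rgmpc} has no guarantee like Theorem \ref{thm:main}. For an integer $T\ge1$ and $0<\rho\le1$, consider the state $(p,b_1,b_2)$ with
\begin{equation*}
p^+=p+(b_1+b_2)/T,\qquad b_1^+=u_1,\qquad b_2^+=u_2 .
\end{equation*}
Take identity weights, $\mathcal U=[-1,1]^2$, and the state constraints $|b_1|\le\rho$, $|b_2|\le2$, $|p|\le2$. Let $\bar x=(1,0,0)$ and $\bar u=0$, so that $d=1$ and the margin is $\rho$.

RGMPC uses steady states on the segment $[0,\bar z]$. For these, both the uMPC problem and the saturated LQR law are symmetric in the two channels, so $u_1=u_2$ at all times. Enforcing $|b_1|\le\rho$ then limits the change in $p$ to $2\rho/T$ per step. For any horizons and increments, the cost is at least
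\begin{equation*}
\sum_{t\ge0}\max\{0,1-2\rho t/T\}^2\ge\frac{T}{6\rho}.
\end{equation*}
In contrast, applying $u=(0,-1)$ for $T$ steps reaches the origin at time $T+1$ with cost at most $3T+1$. The cost of RGMPC is thus at least $1/(24\rho)$ times the optimum for every $T$. With $N\ge T+1$ and $\beta$ large, Algorithm \ref{algo} has $\sqrt J\le\sqrt{3T+1}+3/\rho$.

\subsection{Comparison to uMPC without a governor}

The delay argument also bounds how far a uMPC plan can stray when nothing is done about the state constraints. The usual estimate is $|z_t|\le\sqrt{J(z)}$, which grows as the square root of the transient length. From rest, the worst case is logarithmic, whatever the input constraints.

\begin{thm}\label{thm:peak}
Let Assumption \ref{ass:stab} hold, with $\bar u\in\mathcal U$ and $\beta=1$, and let $z$ be the extension of the plan $\Pi_{\mathcal P}(0)$. There is an absolute constant $C_0$ such that
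\begin{equation*}
\sup_t|z_t|\le d\Big(\frac1\pi\ln\Big(2+\frac{J(z)}{d^2}\Big)+C_0\Big).
\end{equation*}
The factor $1/\pi$ cannot be reduced.
\end{thm}
\begin{proof}
Since $\beta=1$, the sequence $z$ minimizes $J$ over the convex set of trajectories from $\bar x$ whose first $N$ inputs lie in $\mathcal U$. Its delay by $j$ steps belongs to this set and costs $J(z)+jd^2$. The optimality condition therefore gives
\begin{equation}\label{eq:delay}
\sum_{t\in\mathbb Z}|z_t-z_{t-j}|^2\le jd^2,\qquad j\ge1 .
\end{equation}
Let $f(\omega)$ be the Fourier transform of $z_t-z_{t-1}$. Let $L=\lceil J(z)/d^2\rceil+1$, $S=|\sin(\omega/2)|$, and
\begin{equation*}
\Omega(\omega)=\frac8\pi\sum_{j=1}^L\frac{\sin^2(j\omega/2)}{(4j^2-1)S^2}.
\end{equation*}
Below, integrals are over $[-\pi,\pi]$ and implied constants are absolute. By Parseval's identity and \eqref{eq:delay},
\begin{equation*}
\frac1{2\pi}\int|f|^2\Omega\le\frac{8d^2}\pi\sum_{j=1}^L\frac j{4j^2-1}=\frac{2d^2}\pi\big(\ln L+O(1)\big).
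\end{equation*}
The series $S=\frac8\pi\sum_{j\ge1}\sin^2(j\omega/2)/(4j^2-1)$ gives $\Omega\ge S^{-1}(1-2/(\pi LS))$, which we use when $LS\ge1$. When $LS<1$, we have $|\omega|\le\pi/L$ and $\Omega\ge8L/\pi^3$.

The Fourier transform of $z-M_Lz$ is $Hf$, where the scalar function $H$ satisfies $|H|\le L$ and $|H|\le(1+1/(LS))/(2S)$. Hence
\begin{equation*}
\frac1{2\pi}\int\frac{|H|^2}\Omega\le O(1)+\frac1{2\pi}\int_{LS\ge1}\frac{1+O(1/(LS))}{4S}=\frac1{2\pi}\big(\ln L+O(1)\big).
\end{equation*}
The Cauchy--Schwarz inequality gives $|z_t-(M_Lz)_t|\le\frac d\pi(\ln L+O(1))$. Since $|(M_Lz)_t|\le d+\sqrt{J(z)/L}\le2d$, the bound follows.

For sharpness we use Landau's extremal function \cite{landau}. Let $k_M(\lambda)=\sum_{j=0}^M\binom{2j}j4^{-j}\lambda^j$. The function $\lambda^Mk_M(1/\lambda)/k_M(\lambda)$ is analytic on the closed unit disc and has modulus one on the circle. Its first $M+1$ Taylor coefficients sum to $\frac1\pi\ln M+O(1)$. Multiply it by $\lambda$ to obtain $\Theta(\lambda)=\sum_j\theta_j\lambda^j$, for which $\Theta(1)=1$ and $\Theta'(1)\le M+1$.

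Take a stable plant with output $y=Cx$ and transfer function $\Theta$, where $\lambda$ is the unit delay. Let $\mathcal U=\mathbb R$ and $\bar u=1$. For $u=0$, the output is $y_t=1-\sum_{j\le t}\theta_j$, so $|y_{M+1}|=\frac1\pi\ln M+O(1)$. On the circle, $|1-\Theta|^2=\sum_j\theta_j|1-\lambda^j|^2$. This output therefore has energy
\begin{equation*}
\frac1{2\pi}\int\Big|\frac{1-\Theta}{1-\lambda}\Big|^2=\sum_jj\theta_j=\Theta'(1)\le M+1 .
\end{equation*}
Since the plant is all-pass, any other input adds exactly $\sum_tu_t^2$ to this energy. With $Q=C^\top C+\gamma I$ and $R=\gamma$, the optimal input thus tends to zero in $\ell_2$ as $\gamma\to0$, while $d\to1$ and $J(z)\to\Theta'(1)$. Letting $M\to\infty$ proves the claim.
\end{proof}

\section{Conclusion}

For set-point changes from rest, convex state constraints can be left out of a linear quadratic MPC problem and enforced by modifying its reference and averaging its plans. With a sufficient terminal weight and one solve per time step, the loss in $\ell_2$ tracking error is at most $3d^2/\rho$ for every plant and horizon. For small relative margins, no deterministic solver-based governor improves this uniform bound by more than a constant factor. Comparable guarantees for systems already in motion, for disturbances, and for solvers with a shorter horizon than the benchmark remain open.

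\end{document}
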